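# One Equilibrium Is Cheaper Than the Game: The Sample Complexity of Offline Nash Learning under Low Interaction Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much offline data is needed to learn a Nash equilibrium when rewards have interaction rank $K$. For $N$ agents and single-agent coverage $C\le N$, the answer is $\widetilde\Theta(C^KN^{K-1}/\epsilon^2)$, however the agents' reward noise is correlated. Coarse correlated equilibria are no cheaper. Estimating all payoffs, or finding an equilibrium of nearly optimal welfare, takes $N$ times more data. The upper bound rests on a structural fact: a bounded function of low interaction rank can be predicted online with about $N$ times fewer corrections than it has parameters. The results extend to Markov games with decoupled transitions.

## 1 Introduction

Offline multi-agent reinforcement learning seeks an equilibrium from a fixed dataset. General guarantees depend on coverage coefficients that can be exponential in the number of agents $N$ (Cui and Du, 2022; Zhang et al., 2023). Zhan et al. (2024) showed that rewards of low *interaction rank* (IR) avoid this cost. Their algorithm learns a coarse correlated equilibrium (CCE) from polynomially many samples.

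The exponent of that polynomial has two natural candidates. At rank $K$, evaluating one fixed policy takes about $N^{K-1}$ samples. Evaluating all policies at once takes about $N^K$, because there are exponentially many joint actions. A Nash equilibrium (NE) is a single policy, but it is a fixed point of the fitted game, and it may sit exactly where the fit is worst. We therefore ask:

> *Under low interaction rank, must one learn the game in order to learn a Nash equilibrium?*

The answer is no. Up to logarithms, finding an NE costs as much as checking one proposed policy. The extra factor of $N$ becomes necessary when the learner must choose a good equilibrium.

| Goal | Samples | Reference |
|---|---|---|
| CCE, efficient algorithm, reward class $\mathcal R$ | $\widetilde O(C^{3K-1}N^{2K-2}\log\lvert\mathcal R\rvert/\epsilon^{3K-1})$ | Zhan et al. (2024) |
| **NE or CCE** | $\widetilde\Theta(C^KN^{K-1}/\epsilon^2)$ | Theorems 2, 5 |
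| **All payoffs, or equilibrium selection** | $\widetilde\Theta(C^KN^{K}/\epsilon^2)$ | Theorem 3 |
| **NE or CCE, decoupled Markov game, $N\ge H^2$** | $\widetilde\Theta(H^3C^KN^{K-1}/\epsilon^2)$ | Theorems 4, 5 |

*Table 1: Rates for fixed $K\ge2$, large $N\ge C$ and small $\epsilon$. The first three rows have horizon $H=1$.*

Section 3 gives the structural property behind the upper bounds. Section 4 applies it to normal-form games and Section 5 to Markov games. Our guarantees are statistical: the algorithm calls a Nash solver, and we do not claim that it runs in polynomial time.

## 2 Preliminaries

**Games.** There are $N\ge2$ agents and $H$ steps. At step $h$, agent $i$ has a local state–action pair $z_i$ in a finite set $\mathcal Z_{i,h}=\mathcal S_{i,h}\times\mathcal A_i$. Initial states are fixed. Transitions are *decoupled*: agent $i$'s next state is drawn from $P^\star_{i,h}(\cdot\mid z_i)$, independently of the others.

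Given $\boldsymbol z=(z_1,\dots,z_N)$, the reward vector has an arbitrary joint law on $[0,1]^N$, with means $r^\star_{i,h}(\boldsymbol z)$. A normal-form game has $H=1$ and $z_i=a_i$.

**Policies and equilibria.** A local policy maps an agent's step and state to a distribution over its actions. Let $V_i(\pi)$ be agent $i$'s expected total reward, and define
$$\mathsf{Gap}_i(\pi)=\max_{\mu_i\text{ local}}V_i(\mu_i\times\pi_{-i})-V_i(\pi),\qquad \mathsf{Gap}(\pi)=\max_i\mathsf{Gap}_i(\pi).$$
A joint policy with gap at most $\epsilon$ is an $\epsilon$-CCE. If it is also a product of local policies, it is an $\epsilon$-NE.

**Offline dataset.** We observe $M$ i.i.d. samples. Each consists of a uniform step $h$, a draw $\boldsymbol z\sim\nu_h=\prod_j\nu_{j,h}$, the reward vector, and the next states. The distributions $\nu_{j,h}$ are known.

**Assumption 1 (Single-agent coverage).** For some $C\ge2$, we have $\nu_{j,h}(z)\ge1/C$ for all $j,h,z$.

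In normal-form games this is the condition $C_{\mathsf{sin}}\le C$ of Zhan et al. (2024).

**Assumption 2 ($K$-IR rewards).** Each $r^\star_{i,h}$ is a sum of functions, each depending on $z_i$ and on at most $K-1$ other coordinates. Here $K\ge2$.

**Notation.** Put $d=K-1$ and $n=N-1$. For a distribution $p$, write $f(p)=\mathbb E_pf$. Constants $c_K$ and the symbol $\lesssim$ hide dependence on $K$ only, and tildes also hide logarithms.

## 3 Low Interaction Rank Implies Few Corrections

A function has *order $d$* if it is a sum of terms that each depend on at most $d$ coordinates. Fixing an agent's own coordinate in a $K$-IR reward leaves a $[0,1]$-valued function $f$ of order $d$ in $n$ coordinates. Let $\nu$ be a product distribution on these coordinates that satisfies Assumption 1.

Consider predicting $f$ online. In round $k$, a predictor announces a real-valued function $u^k$ of order $d$. It then receives a *correction*, which is a product distribution $p^k$ and a sign $s^k\in\{\pm1\}$. Corrections may be chosen arbitrarily.

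**Theorem 1.** For every $B$ there is a deterministic predictor with the following property. For every $[0,1]$-valued $f$ of order $d$ and every sequence of at most $B$ corrections,
$$\sum_k s^k\big(f(p^k)-u^k(p^k)\big)\le 17d^2\sqrt{(2+\log N)\,B\,C^{K-1}N^{K-2}}.$$

Thus the average signed error over $B$ corrections is below $\epsilon$ for some $B=\widetilde O(C^{K-1}N^{K-2}/\epsilon^2)$, although $f$ can have order $C^{K-1}N^{K-1}$ parameters.

**Where the saving comes from.** Let $a^{j\to b}$ denote $a$ with coordinate $j$ replaced by $b$. Boundedness forces all agents to share one budget of influence.

**Lemma 1.** If $f$ has order $d$ and values in $[0,1]$, then for every $a$,
$$\sum_j\max_b|f(a^{j\to b})-f(a)|\le2d^2.$$

This is the sensitivity argument of Nisan and Szegedy (1994); see also Filmus et al. (2016). We write $f(p)$ as a linear functional of these differences and learn them with the group-norm method of Kakade et al. (2012). The proofs are in Appendix A.

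## 4 Warm Up: Normal-Form Games

**Evaluating one policy.** For a product distribution $p$ on the other agents, define
$$X_j=\frac{p_j(a_j)}{\nu_j(a_j)}-1,\qquad X_S=\prod_{j\in S}X_j,\qquad k_p=\sum_{|S|\le d}X_S.$$
Under $\nu$, the $X_j$ are independent and centered, with $|X_j|\le C-1$ and $\mathbb EX_j^2\le C-1$. The full importance weight is $p/\nu=\sum_SX_S$. Its terms with $|S|>d$ are orthogonal to every $f$ of order $d$. Hence
$$\mathbb E_\nu[fk_p]=f(p),\qquad \mathbb E_\nu k_p^2\le(NC)^d,\qquad |k_p|\le(NC)^d.\tag{1}$$
For $d=1$ this is the pseudoinverse estimator of Swaminathan et al. (2017).

A *task* is a pair $\tau=(i,b)$ with $b\in\mathcal A_i$. Its target is $f_\tau=r_i^\star(b,\cdot)$. Given a product policy $\pi$, its *query* is the following function of one sample:
$$q_\tau=\frac{\mathbf 1[a_i=b]}{\nu_i(b)}\;r_i\;\bar k_{\pi_{-i}}(a_{-i}).$$
Here $\bar k$ is $k$ clipped to $[-R,R]$, and $R=\widetilde O((C(N+C))^{d/2})$.

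**Algorithm: Layered Cross-Checking.** Each task runs the predictor of Theorem 1. Together their predictions form a real-valued $K$-IR game, the *model*. One batch of data checks the model at its equilibrium, a second batch checks the first, and so on. Write $\widehat{\mathsf E}_t$ for the average over batch $t$, and let $w(y)=\min\{2,\max\{0,1+y\}\}$.

> **Algorithm 1.** Split the data into $L$ batches of size $m$. Give batch $t$ a function $W_t\equiv0$ on the sample space. Give each task a fresh predictor and a *floor* $e_\tau=0$. Repeat:
>
> 1. Compute an NE $\pi$ of the model $u$ by a fixed rule, and form the queries $q_\tau$.
> 2. Set $v_{\tau,e_\tau}=u_\tau(\pi_{-i})$. For $e_\tau<t\le L$, set $v_{\tau,t}=\widehat{\mathsf E}_t[w(W_t)q_\tau]$.
> 3. Draw one option with probability proportional to $\exp(\beta\cdot\text{score})$. The option *stop* has score $2\gamma$. Each *dispute* $(\tau,t,s)$, with $e_\tau<t\le L$ and $s=\pm1$, has score $s(v_{\tau,t}-v_{\tau,t-1})$.
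> 4. On *stop*, return $\pi$. On a dispute, subtract $\eta sq_\tau$ from $W_t$. If $t-1>e_\tau$, add $2\eta sq_\tau$ to $W_{t-1}$. If $t-1=e_\tau$, give the predictor of $\tau$ the correction $(\pi_{-i},s)$.
> 5. If $t=L$, halt and fail. Otherwise, if $\tau$ has now had $B$ disputes at its current floor, increase $e_\tau$ by one and restart its predictor.

Appendix B specifies the parameters.

**Theoretical analysis.** The algorithm learns an NE at the cost of evaluating one policy.

**Theorem 2.** Suppose $H=1$ and Assumptions 1 and 2 hold. Let $\epsilon,\delta\in(0,1/2]$. Algorithm 1 returns an $\epsilon$-NE with probability at least $1-\delta$ whenever
$$M\ge c_K\,\frac{C^K(N+C)^{K-1}}{\epsilon^2}\,\log^{2K+3}\frac{NC}{\epsilon\delta}.$$

For $N\ge C$, Theorem 5 below matches this bound up to logarithms, even for CCE.

**Choosing an equilibrium costs more.** The *welfare* of a policy is $\frac1N\sum_iV_i(\pi)$. In a game with a pure NE, the *selection problem* asks for an $\epsilon$-CCE whose welfare is at most $1/4$ below that of the best pure NE.

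**Theorem 3.** Let $H=1$ and $\epsilon\le1/32$, and suppose Assumptions 1 and 2 hold.

(a) With $O(C^KN^K\log(C/\delta)/\epsilon^2)$ samples, one can estimate all payoffs within $\epsilon/4$ with probability $1-\delta$. Any such estimate solves the selection problem.

(b) Let $N\ge2048K^2$ and let $C$ be an integer. Solving the selection problem with probability $1/2$ requires $M\ge c_KC^KN^K/\epsilon^2$. This holds even when one pure NE maximizes every agent's reward.

**Proof highlights.** We sketch Theorem 2 for $N\ge C$, omitting logarithms.

A sample is relevant to only $N$ tasks. By Theorem 1, we can cap their total number of disputes at $NB\approx(NC)^d/\epsilon^2$. Replacing the sample therefore changes the log-likelihood of the whole run by about
$$\frac{CR}{m\epsilon}\sqrt{NB}\approx\frac{C^KN^{K-1}}{m\epsilon^2}.$$
This is small at the claimed sample size. Setting $B$ by counting parameters would lose a factor of $\sqrt N$ here.

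When the likelihood ratio is at most $2$, weights in $[0,2]$ can undo the bias caused by reusing a batch. The functions $W_t$ learn such weights. Each batch is then nearly unbiased on average over its own disputes.

Now give a dispute at layer $t$ the weight $2^t$. We show that the expected total weight is polynomial, so a top layer of logarithmic height is almost never in a dispute. It serves as a fresh holdout for the final policy.

## 5 Layered Cross-Checking in Markov Games with Decoupled Transitions

### 5.1 Algorithmic Framework

**Transition learning.** Use half of the data to form empirical local kernels $\widehat P_{i,h}$. Let $\widehat d^{\pi_j}_h$ be the distribution of $z_j$ at step $h$ under $\pi_j$ and $\widehat P$.

**Reward checking.** Run Algorithm 1 on the other half, with tasks $\tau=(i,h,z)$ and targets $f_\tau=r^\star_{i,h}(z,\cdot)$. Line 1 solves the game with rewards $u$ and transitions $\widehat P$. The distribution $p_{-i,h}=\prod_{j\ne i}\widehat d_h^{\pi_j}$ replaces $\pi_{-i}$, and the queries become
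$$q_\tau=\frac{H\,\mathbf 1[\text{step}=h,\ z_i=z]}{\nu_{i,h}(z)}\;r_i\;\bar k_{p_{-i,h}}(\boldsymbol z_{-i}).\tag{2}$$

### 5.2 Theoretical Analysis

**Theorem 4.** Under Assumptions 1 and 2, this algorithm returns an $\epsilon$-NE with probability at least $1-\delta$ from
$$M=\widetilde O\!\left(\frac{H^3C^K(N+C)^{K-1}+H^5C^2}{\epsilon^2}\right)$$
samples.

The second term pays for the transitions. It depends on $N$ only logarithmically, because local transition errors do not accumulate across agents (Lemma 4).

**Theorem 5.** Let $N\ge K$ and let $C\ge2$ be an integer. For every learner, including one that returns correlated policies, some single-state game satisfying Assumptions 1 and 2 has
$$\mathbb E\,\mathsf{Gap}(\widehat\pi)\ge c_K\min\Big\{H,\ \sqrt{H^3C^KN^{K-1}/M}\Big\}.$$

**Comparison with existing works.** Zhan et al. (2024) is the closest work. We improve its exponents of $N$, $C$ and $1/\epsilon$, prove matching lower bounds, and obtain an NE. Their algorithm is computationally efficient, and it handles contexts, general function classes and weaker coverage. We do not treat these extensions.

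Cui and Du (2022) and Zhang et al. (2023) pay for a union bound over joint policies, which is the factor we remove. Uniform payoff approximation is also the standard route in simulation-based games (Areyan Viqueira et al., 2020). Theorem 3 shows that this route cannot attain our rate. More recently, Chen and Zhang (2026) replace pessimism by KL regularization under unilateral coverage. Wang et al. (2026) select the interaction rank by validating finitely many candidates on a holdout. Neither addresses the optimal exponent of $N$ at rank $K$.

Solving a hypothesized game and correcting it at its equilibrium follows Goldberg and Roth (2016), who can query payoffs directly. Our data reuse draws on four ideas:

- the exponential mechanism (McSherry and Talwar, 2007);
- updating only on disagreement (Hardt and Rothblum, 2010; Dwork et al., 2015);
- generalization from stability (Bassily et al., 2016);
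- per-sample privacy accounting (Feldman and Zrnic, 2021).

The bound of Bassily et al. (2016) multiplies the cost of one query by the square root of the number of queries. Even with Theorem 1, it would give $N^{3(K-1)/2}$.

## 6 Conclusions

At interaction rank $K$, learning some equilibrium costs $N^{K-1}$ samples, while learning the game or selecting a good equilibrium costs $N^K$. Nash and coarse correlated equilibria have the same statistical price. Our bounds do not match when $C$ is much larger than $N$, or when the transition term of Theorem 4 dominates. These regimes, and the extension to partial coverage, remain open.

## A Proofs in Section 3

### A.1 Proof of Lemma 1

Choose a maximizing $b_j$ for each $j$, and let $I$ be the set of $j$ for which the change is positive. Independently replace each $a_j$, $j\in I$, by $b_j$ with probability $y$. The expected value of $f$ is a polynomial in $y$ of degree at most $d$, and it maps $[0,1]$ into $[0,1]$. Its derivative at zero is the sum of the positive changes. By Lemma 5, this sum is at most $d^2$. The negative changes are bounded in the same way. ∎

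### A.2 Proof of Theorem 1

Put $A=C(NC)^{d-1}=C^{K-1}N^{K-2}$ and $\kappa=2+\log N$.

**A linear representation.** We use vectors with $N$ blocks, in the Hilbert space $\mathbb R\oplus\bigoplus_{j=1}^nL^2(\nu_j)$. Define
$$Df(a)=\Big(f(a),\ \big(b\mapsto f(a^{j\to b})-f(a)\big)_{j\le n}\Big),\qquad g^p(a)=\Big(1,\ \big(b\mapsto Y_j(a)X_j(b)\big)_{j\le n}\Big),$$
where $Y_j=\sum_{S\subseteq[j-1],\,|S|\le d-1}X_S$.

Grouping sets by their largest element gives $k_p=1+\sum_jX_jY_j$. The function $X_j$ is centered, and $Y_j$ does not depend on $a_j$. So (1) gives
$$\mathbb E_{a\sim\nu}\langle Df(a),g^p(a)\rangle=\mathbb E_\nu[fk_p]=f(p).\tag{3}$$

By Lemma 1, the block norms of $Df(a)$ sum to at most $1+2d^2\le3d^2$. The sequence $Y_j$ is a martingale with $Y_1=1$ and $\mathbb EY_n^2\le(NC)^{d-1}$. Doob's inequality gives
$$\mathbb E_a\max_j\|g^p_j(a)\|^2\le C\,\mathbb E\max_jY_j^2\le4A.\tag{4}$$

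**A smooth potential.** Let $\|\Theta\|_\kappa=(\sum_j\|\Theta_j\|^\kappa)^{1/\kappa}$ and $\Phi=\frac12\|\cdot\|_\kappa^2$. At $\Theta\ne0$, the second derivative of $\Phi$ in direction $g$ is at most
$$(\kappa-1)\|\Theta\|_\kappa^{2-\kappa}\sum_j\|\Theta_j\|^{\kappa-2}\|g_j\|^2\le\kappa\|g\|_\kappa^2\le e^2\kappa\max_j\|g_j\|^2.\tag{5}$$
The first inequality is Hölder's, and the second uses $N^{1/\kappa}\le e$.

**The predictor.** Maintain $\Theta^k(a)=\sum_{l<k}s^lg^{p^l}(a)$, and predict
$$u^k(p)=\lambda\,\mathbb E_{a\sim\nu}\langle\nabla\Phi(\Theta^k(a)),g^p(a)\rangle.$$
This is a sum of terms, each multi-affine in at most $d$ marginals of $p$. It is therefore the $p$-expectation of a function of order $d$.

Let $\Theta$ be the final sum. By (3),
$$\sum_ks^kf(p^k)=\mathbb E\langle Df,\Theta\rangle\le3d^2\,\mathbb E\|\Theta\|_\kappa\le\frac{9d^4}{2\lambda}+\lambda\,\mathbb E\Phi(\Theta).$$
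By (4) and (5),
$$\lambda\,\mathbb E\Phi(\Theta)\le\sum_ks^ku^k(p^k)+2e^2\kappa\lambda BA.$$
The choice $\lambda=3d^2/(2e\sqrt{\kappa BA})$ gives the bound $6ed^2\sqrt{\kappa BA}\le17d^2\sqrt{\kappa BA}$. ∎

## B Proof of Theorem 2

We analyze a general horizon, so that the result also applies in Section 5.

**Proposition 1.** Replace the solver in Algorithm 1 by any fixed map from models $u$ to product distributions $(p_h)_{h\le H}$, and use the queries (2). Let $\alpha,\delta\in(0,1/2]$ and $\iota=\log(NHC/(\alpha\delta))$. Suppose
$$M\ge c_KHC^K(N+C)^{K-1}\iota^{2K+3}/\alpha^2.$$
Then, with probability at least $1-\delta$, the algorithm stops and every task $\tau=(i,h,z)$ satisfies
$$|u_\tau(p_{-i,h})-f_\tau(p_{-i,h})|\le\alpha.$$

Theorem 2 is the case $H=1$, $\alpha=\epsilon/2$. Indeed, $\pi$ is an exact NE of $u$, and every action's payoff against $\pi_{-i}$ is correct within $\epsilon/2$.

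### B.1 Clipping

**Lemma 2.** For $\gamma\le1$, put
$$y=2\log\big(768(NC)^d/\gamma^2\big),\qquad\rho=y\sqrt{C(N+C)},\qquad R=9\rho^d.$$
Then $\mathbb E_\nu|k_p-\bar k_p|\le\gamma/16$ for every product distribution $p$.

*Proof.* We control elementary symmetric polynomials by two power sums, in the spirit of Gopalan and Yehudayoff (2020). Bernstein's inequality gives
$$\Pr\Big(\Big|\sum_jX_j\Big|>\rho\Big)\le2e^{-y^2/(2+2y/3)}\le2e^{-y/2}.$$
Also $\mathbb E\exp(\sum_jX_j^2/C^2)\le e^{2N/C}$, so $\Pr(\sum_jX_j^2>\rho^2)\le e^{-y^2}$.

Outside these two events, every complex $\zeta$ with $|\zeta|=1/\rho$ satisfies
$$\Big|\prod_j(1+\zeta X_j)\Big|\le\exp\Big(\operatorname{Re}\zeta\sum_jX_j+\tfrac12|\zeta|^2\sum_jX_j^2\Big)\le e^{3/2}.$$
Cauchy's estimate gives $|\sum_{|S|=l}X_S|\le e^{3/2}\rho^l$. Since $\rho\ge2$, it follows that $|k_p|\le R$.

Thus $\Pr(|k_p|>R)\le3e^{-y/2}$. By (1) and Cauchy–Schwarz, the clipping error is at most $(3(NC)^de^{-y/2})^{1/2}=\gamma/16$. ∎

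### B.2 Parameters

Write $\mathsf E$ for the expectation over a fresh sample, with the integrand held fixed. Let $J\le NHC$ be the number of tasks. Set $\gamma=\alpha/(c'_K\iota)$, take $R$ from Lemma 2 and $A,\kappa$ from Appendix A, and define
$$B=\lceil(272d^2)^2\kappa A/\gamma^2\rceil,\qquad L=\lceil\log_2(2JB/\delta)\rceil,\qquad\sigma^2=HCR^2,\qquad\Lambda=\sqrt N HCR,$$
$$U=\frac{JB\Lambda}{\gamma\delta},\qquad\ell=c_0\log U,\qquad\beta=\frac\ell\gamma,\qquad\eta=\frac{\gamma}{30\sigma^2}.$$
Here $c_0$ is a large absolute constant. Since $L$ grows only logarithmically in $c'_K$, we can choose $c'_K$ so that $5L\gamma\le\alpha$. We require
$$m\ge\max\big\{7\beta/\eta,\ \ 8\ell\beta\Lambda\sqrt{LB},\ \ 3\ell\Lambda^2/\sigma^2\big\}.\tag{6}$$

To count samples, put $Q=(C(N+C))^d$. Then $L,\ell,\kappa\lesssim\iota$, $R\lesssim\iota^d\sqrt Q$ and $NA\le Q$. So (6) can be met with
$$Lm\lesssim HCQ\,(\iota^{2K+2}+\iota^{K+5})/\alpha^2,$$
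which is within the stated budget.

We use three facts.

**Envelopes.** Every query of $\tau=(i,h,z)$ is bounded in absolute value by the fixed function $F_\tau=HR\,\mathbf 1[\text{step}=h,z_i=z]/\nu_{i,h}(z)$. These functions satisfy
$$\mathsf EF_\tau^2\le\sigma^2,\qquad\sum_\tau F_\tau^2\le\Lambda^2\quad\text{pointwise}.\tag{7}$$

**Predictor error.** A task receives at most $B$ corrections at any one floor. By Theorem 1 and Lemma 2, the sum over those corrections satisfies
$$\sum s\,(\mathsf Eq_\tau-v_{\tau,e_\tau})\le\gamma B/16+\gamma B/16=\gamma B/8.\tag{8}$$

**Transcripts.** Each task has at most $LB$ disputes, and a run has at most $JLB$ rounds. The *transcript* is the sequence of chosen options. It determines the models, floors, queries and functions $W_t$. The data affect only the probabilities of the options.

We write $\mathrm{negl}$ for any quantity bounded by $U^c2^{-\ell}$ with $c$ absolute. Each of $J,B,2^L,\Lambda/\gamma,\Lambda/\sigma$ and $1/\delta$ is at most an absolute power of $U$. Taking $c_0$ large makes the sum of all such terms below at most $\delta/4$.

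### B.3 Each batch is nearly unbiased on its disputes

Let $n_{\tau,t}$ count the updates of $W_t$ caused by task $\tau$, and let $n_t=\sum_\tau n_{\tau,t}$. Define
$$\mathrm{Err}_t=\sum_{\Delta}\Big(\mathsf E\Delta-\widehat{\mathsf E}_t[w(W_t)\Delta]\Big).$$
The sum runs over the increments $\Delta$ of $W_t$, and $W_t$ is taken just before each increment.

**Lemma 3.** For every $t\le L$,
$$\mathbb E\,\mathrm{Err}_t\le5\eta^2\sigma^2\,\mathbb En_t+\eta\gamma\cdot\mathrm{negl}.$$

*Proof.* Let
$$\psi(y)=\max_{0\le\omega\le2}\{\omega y-(\omega-1)^2/2\}.$$
Then $\psi(0)=0$, $\psi(y)\ge y$, and $\psi'=w$ is 1-Lipschitz. Write $W$ for the final $W_t$. Telescoping, with $|\Delta|\le2\eta F_\tau$, gives
$$\mathrm{Err}_t\le\mathsf EW-\widehat{\mathsf E}_t\psi(W)+2\eta^2\sum_\tau n_{\tau,t}\widehat{\mathsf E}_tF_\tau^2.\tag{9}$$

*Replacing one sample.* Let $x$ be a sample of batch $t$, and let $x'$ be an independent copy. Condition on the data and on $x'$. Let $Z$ be the probability of the realized transcript when $x'$ replaces $x$, divided by its original probability.

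In a given round, the replacement shifts the log-weight of option $o$ by some $\xi_o$. This shift is zero unless $o$ updates $W_t$. For such an option of task $\tau$,
$$|\xi_o|\le\varepsilon_\tau:=2\beta\big(F_\tau(x)+F_\tau(x')\big)/m.$$
Let $\mathcal V$ be the sum of $\xi_o^2$ over the chosen options. By (6) and (7),
$$\mathcal V\le\sum_\tau n_{\tau,t}\varepsilon_\tau^2\le LB\sum_\tau\varepsilon_\tau^2\le\frac{16LB\beta^2\Lambda^2}{m^2}\le\frac1{4\ell^2}.\tag{10}$$
In particular, $\ell\varepsilon_\tau\le1/2$ for every $\tau$.

*Two bounds on $Z$.* Each round multiplies $Z$ by $e^{\xi_o}/\mathbb E_oe^{\xi_o}$, where $\mathbb E_o$ uses the original option probabilities. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
$$\mathbb E_oe^{\ell\xi_o-\ell^2\xi_o^2}\le e^{\ell\,\mathbb E_o\xi_o}\le(\mathbb E_oe^{\xi_o})^\ell.$$
Multiplying over rounds gives $\mathbb E[Z^\ell e^{-\ell^2\mathcal V}]\le1$. By (10), $\mathbb EZ^\ell\le e^{1/4}$, and so
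$$\mathbb E\big[Z\,\mathbf 1[Z>2]\big]\le3\cdot2^{-\ell}.\tag{11}$$

Next, $\log\mathbb E_oe^{\xi_o}-\mathbb E_o\xi_o\le\mathbb E_o\xi_o^2$. Summing over rounds and using $\mathbb EZ=1$ gives $\mathbb E[Z-1-\log Z]\le\mathbb E\mathcal V$. The integrand is nonnegative, and it is at least $(Z-1)^2/4$ when $Z\le2$. Hence
$$\tfrac12\mathbb E\big[(Z-1)^2\,\mathbf 1[Z\le2]\big]\le2\,\mathbb E\mathcal V.\tag{12}$$

*Removing the bias.* Now average over the data and $x'$ as well. The run that uses $x'$ is independent of $x$ and has the same law as the original run. Therefore $\mathbb E[\mathsf EW]=\mathbb E[ZW(x)]$.

If $Z\le2$, the definition of $\psi$ gives
$$ZW(x)-\psi(W(x))\le(Z-1)^2/2.$$
If $Z>2$, the left side is at most $Z\|W\|_\infty\le2\eta JLB\Lambda Z$. Apply (10)–(12) and average over the choice of $x$ in the batch:
$$\mathbb E\big[\mathsf EW-\widehat{\mathsf E}_t\psi(W)\big]\le\frac{16\beta^2}{m^2}\,\mathbb E\sum_\tau n_{\tau,t}\big(\widehat{\mathsf E}_tF_\tau^2+\sigma^2\big)+\eta\gamma\cdot\mathrm{negl}.$$

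By (6), $16\beta^2/m^2\le\eta^2/3$. By Chernoff's bound, all tasks satisfy $\widehat{\mathsf E}_tF_\tau^2\le2\sigma^2$, except with probability $Je^{-m\sigma^2/(3\Lambda^2)}\le Je^{-\ell}$. Substitute into (9). On the good event, each update costs at most $5\eta^2\sigma^2$. Off it, each costs at most $3\eta^2\Lambda^2$, which contributes $\eta\gamma\cdot\mathrm{negl}$ in expectation. ∎

### B.4 Proof of Proposition 1

**The algorithm rarely fails.** Summing over the chosen disputes $(\tau,t,s)$, define
$$G=\sum2^t,\qquad\Sigma=\sum2^t\,s\,(v_{\tau,t}-v_{\tau,t-1}).$$
A dispute with score $\gamma-y$, where $y>0$, is chosen with probability at most $e^{-\ell-\beta y}$. This follows by comparing it with *stop*. Since $ye^{-\beta y}\le1/\beta\le\gamma$, summing over options and rounds gives
$$\mathbb E\Sigma\ge\gamma\,\mathbb EG-\gamma\cdot\mathrm{negl}.\tag{13}$$

For an upper bound, split each term of $\Sigma$ as
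$$2^ts(v_{\tau,t}-\mathsf Eq_\tau)+2^ts(\mathsf Eq_\tau-v_{\tau,t-1}).$$
The first part is $2^t/\eta$ times the corresponding term of $\mathrm{Err}_t$. If $t-1>e_\tau$, the second part is $2^{t-1}/\eta$ times the corresponding term of $\mathrm{Err}_{t-1}$. Otherwise the second part belongs to a predictor.

By (8), a predictor at floor $e$ contributes at most $2^e\gamma B/4$. If $e\ge1$, its task had $B$ disputes at floor $e-1$, each of weight at least $2^e$. All predictors together therefore contribute at most $\gamma(JB+G)/4$.

For the batches, $\sum_t2^tn_t\le3G/2$. Lemma 3 and the choice of $\eta$ give
$$\mathbb E\Sigma\le\frac\gamma4(JB+\mathbb EG)+\frac\gamma4\mathbb EG+\gamma\cdot\mathrm{negl}.$$
Together with (13), this yields $\mathbb EG\le JB$. Failure implies $G\ge2^L$, so its probability is at most $JB/2^L\le\delta/2$.

**The model agrees with the top batch.** If some dispute has score above $3\gamma$, then *stop* has probability at most $e^{-\ell}$ in that round. So, except with probability $\mathrm{negl}$, consecutive values differ by at most $3\gamma$ when the algorithm stops. A stopping run has $W_L\equiv0$. Hence
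$$|u_\tau(p_{-i,h})-\widehat{\mathsf E}_Lq_\tau|\le3L\gamma\quad\text{for all }\tau.$$

**The top batch is accurate.** Consider a reduced algorithm in which all options with $t=L$ are deleted. It never reads batch $L$, so its final queries are independent of that batch. By Bernstein's inequality, (6) and (7), they all satisfy $|\widehat{\mathsf E}_Lq_\tau-\mathsf Eq_\tau|\le\gamma$, except with probability $2Je^{-\ell}$.

Fix the data and a transcript that ends in *stop*. Its chosen options have the same weights in both algorithms, and the normalizers are smaller in the reduced one. The transcript is therefore at least as likely in the reduced algorithm. So the real algorithm stops with an inaccurate top batch with probability at most $2Je^{-\ell}$.

Adding the clipping error, the final error is at most $3L\gamma+\gamma+\gamma/16\le5L\gamma\le\alpha$, with probability at least $1-\delta$. ∎

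## C Proof of Theorem 4

**Lemma 4.** Let $f$ have order $K$ and values in $[0,1]$. Suppose the product distributions $p,p'$ satisfy $\mathrm{TV}(p_j,p'_j)\le\xi$ for every $j$. Then $|f(p)-f(p')|\le2K^2\xi$.

*Proof.* We may assume $\xi<1$. Write $p_j=(1-\xi)c_j+\xi b_j$ and $p'_j=(1-\xi)c_j+\xi b'_j$, where $c_j,b_j,b'_j$ are distributions. The map
$$y\mapsto f\Big(\prod_j\big((1-y)c_j+yb_j\big)\Big)$$
is a polynomial of degree at most $K$ from $[0,1]$ to $[0,1]$. By Lemma 5, $f(p)$ is within $K^2\xi$ of $f(\prod_jc_j)$. The same holds for $f(p')$. ∎

**The solver is well defined.** Apply Nash's theorem to the finite game whose strategies are deterministic local policies. Replace each agent's mixture by a local policy with the same state–action occupancies. Values depend only on these occupancies, so the result is an NE.

**Transition error.** With probability $1-\delta/2$, two events hold. Every local pair is observed $\Omega(M/(HC))$ times, and every row of $\widehat P$ has total variation error at most
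$$\xi=O\Big(\sqrt{HC^2\log(NHC/\delta)/M}\Big).$$
This follows from the Chernoff and Hoeffding bounds, with a union bound over the at most $2^C$ sets of next states.

By coupling, every local occupancy is then correct within $H\xi$, for all policies. Each reward has order $K$. By Lemma 4, replacing $P^\star$ with $\widehat P$ changes the value of any product policy under $r^\star$ by at most $2K^2H^2\xi$.

**Reward error.** Condition on $\widehat P$, and apply Proposition 1 with $\alpha=\epsilon/(4H)$ and confidence $\delta/2$. Under $\widehat P$ and $u$, the value of $\mu_i\times\pi_{-i}$ is
$$\sum_{h,z}\widehat d_h^{\mu_i}(z)\,u_{(i,h,z)}(p_{-i,h}).$$
Replacing $u$ with $r^\star$ changes this by at most $H\alpha$, for every $\mu_i$.

Thus $\mathsf{Gap}(\pi)\le2H\alpha+4K^2H^2\xi$, which is at most $\epsilon$ at the stated sample size. ∎

## D Proofs of Theorems 3 and 5

Both lower bounds use one state, action sets $[C]$ and uniform data. Let $S$ range over subsets of $\{2,\dots,N\}$ of size at most $d$. Define
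$$\Gamma=C\sum_S(C-1)^{|S|},\qquad\omega_S=\frac{C(C-1)^{|S|}}{\Gamma}.$$
Then $\sum_S\omega_S=1$ and $\Gamma\ge c_KC^KN^{K-1}$. For $\theta\in[C]^n$, put
$$f_\theta(a_{-1})=\sum_S\omega_S\prod_{j\in S}\frac{C\,\mathbf 1[a_j=\theta_j]-1}{C-1}.$$
Each factor lies in $[-1,1]$, and the products are orthogonal under $\nu$. Hence
$$|f_\theta|\le1=f_\theta(\theta),\qquad\mathbb E_\nu\big[\mathbf 1[a_1=1]f_\theta^2\big]=1/\Gamma.\tag{14}$$
We also use $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

### D.1 Proof of Theorem 5

Fix $\theta$, draw uniform signs $\zeta_1,\dots,\zeta_H$, and let
$$\Delta=\min\Big\{\frac1{2K},\ \frac17\sqrt{H\Gamma/M}\Big\}.$$
At step $h$, agent $j\ge2$ receives $\mathbf 1[a_j=\theta_j]$. Agent 1 receives a Bernoulli reward with mean $\frac12+\zeta_h\Delta\,\mathbf 1[a_1=1]f_\theta$.

Fix any joint policy, and let $g$ be its gap. For $j\ge2$ we have $\sum_h\Pr(a_{j,h}\ne\theta_j)\le g$. So the nonnegative numbers $x_h=\mathbb E[1-f_\theta(a_{-1,h})]$ satisfy $\sum_hx_h\le2dg$.

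Let $\mathrm{err}_h$ be $\Pr(a_{1,h}\ne1)$ if $\zeta_h=1$, and $\Pr(a_{1,h}=1)$ otherwise. By playing action 1 exactly when $\zeta_h=1$, agent 1 gains at least $\Delta\sum_h(\mathrm{err}_h-x_h)$. Since $2d\Delta\le1$,
$$g\ge\frac\Delta2\sum_h\mathrm{err}_h.$$

By (14), flipping one sign changes the law of the data by at most $22M\Delta^2/(H\Gamma)\le1/2$ in KL divergence. Pinsker's inequality bounds the total variation by $1/2$. So every learner has $\mathbb E\,\mathrm{err}_h\ge1/4$, and $\mathbb Eg\ge H\Delta/8$. ∎

### D.2 Proof of Theorem 3

**Part (a).** For each agent and pure joint action, average the unclipped query over the data. By (1), the query is unbiased, and both its second moment and its absolute value are at most $C(NC)^d$. Bernstein's inequality and a union bound over at most $NC^N$ payoffs give the sample bound.

Among pure profiles with estimated gap at most $\epsilon/2$, return the one with the highest estimated welfare. Every pure NE qualifies. The output has true gap at most $\epsilon$, and its welfare is at most $\epsilon/2$ below that of the best pure NE.

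**Part (b).** Draw $\theta$ uniformly and set $\Delta=8\epsilon\le1/4$. Each agent $j\ge2$ receives $\mathbf 1[a_1=1]$. Agent 1 receives a Bernoulli reward with mean
$$\tfrac12+\Delta\,\mathbf 1[a_1=1]\big(f_\theta-\tfrac12\big).$$
The profile $(1,\theta)$ maximizes every agent's reward, and its welfare is at least $1-1/(2N)$.

Any policy has welfare at most $\Pr(a_1=1)+1/N$. A successful output $\pi$ therefore has $\Pr_\pi(a_1=1)\ge1/2$. Agent 1 can secure $1/2$ by playing action 2, so the $\epsilon$-CCE condition forces
$$T_\pi(\theta):=\mathbb E_\pi\big[\mathbf 1[a_1=1]f_\theta\big]\ge\tfrac14-\tfrac\epsilon\Delta=\tfrac18.$$

For a fixed $\pi$, we have $\mathbb E_\theta T_\pi\le\omega_\emptyset\le1/N\le1/16$. Changing one $\theta_j$ changes $T_\pi$ by at most $2\sum_{S\ni j}\omega_S\le2d/n$. By McDiarmid's inequality, a fixed output succeeds with probability at most $\exp(-n/(512d^2))$.

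Compare with the game in which $f_\theta$ is replaced by $0$. By (14), the mutual information between $\theta$ and the data is at most $5M\Delta^2/\Gamma$. Lemma 6 now gives
$$\frac{320M\epsilon^2}{\Gamma}\ge\frac{n}{1024d^2}-\log2\ge\frac{n}{2048d^2}.$$
Hence $M\ge c_KC^KN^K/\epsilon^2$. ∎

## E Auxiliary Lemmas

**Lemma 5 (A. A. Markov's inequality).** If a real polynomial $\phi$ of degree at most $d$ maps $[0,1]$ into $[0,1]$, then $|\phi'|\le d^2$ on $[0,1]$.

**Lemma 6 (Fano's inequality).** Let $\theta$ be random, and let the data $\mathcal D$ have law $\mathbb P_\theta$. Suppose every fixed output succeeds with probability at most $e^{-\rho}$ over $\theta$. Then every learner succeeds with probability at most $(I(\theta;\mathcal D)+\log2)/\rho$. Moreover, $I(\theta;\mathcal D)\le\mathbb E_\theta\mathrm{KL}(\mathbb P_\theta\|\mathbb Q)$ for every fixed law $\mathbb Q$.
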